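\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbb I}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\begin{frontmatter}

\title{Exponential Utility Maximization with Delay beyond the Gaussian Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an investor with exponential utility who observes the prices of several assets with a common deterministic delay. Dolinsky \cite{D:25} solved this problem for one asset whose law is Gaussian and equivalent to the Wiener measure. We remove the Gaussian assumption. We assume instead that the Malliavin gradient of the log-density satisfies a Lipschitz condition and a one-sided growth condition. This covers all of the Gaussian laws above, Brownian motion with any bounded independent hidden drift, and scalar diffusions with unit volatility and smooth bounded drift. The optimal strategy is given by a delayed Clark--Ocone formula, in terms of the unique solution of a nonlinear equation on Wiener space. The same solution gives the value, and it is the limit of an explicit iteration which converges geometrically. We need neither log-concavity nor smallness of the horizon or of the delay.
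\end{abstract}

\end{frontmatter}

\section{Introduction and the Main Result}\label{sec:1}

An investor who receives prices late must choose her position without knowing the price at which she trades. The resulting control problem is not Markovian even when the price is, and its known solutions rely on Gaussian structure. For exponential utility, Dolinsky and Zuk \cite{DZ} treated discrete time. Dolinsky \cite{D:25} treated continuous time, for one asset, a strict delay and a Gaussian law equivalent to the Wiener measure. There the theory of Shepp \cite{S:66} and Hitsuda \cite{H:68} reduces the problem to linear integral equations. These were solved for the Ornstein--Uhlenbeck model in \cite{D:26a}, which also shows that projecting the full-information optimizer on the delayed filtration can give utility $-\infty$.

Less is known in other settings. Bank and Dolinsky \cite{BD} proved a discrete time duality, based on the relaxed martingale measures of Kabanov and Stricker \cite{KS}, and found a scaling limit of indifference prices for vanishing delay. The error of a prescribed delayed hedge is studied in \cite{D:26b}. Mania and Santacroce \cite{MS} treat partial information by a backward equation, under structural conditions on the observed filtration, and Saporito and Zhang \cite{SZ} treat general delayed control by a master equation. In this paper we extend the main theorem of \cite{D:25} to a class of non-Gaussian, path dependent markets with several assets. Under an admissibility condition we also allow delays which are not strict.

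We now fix the setting. Let $T>0$, $d\in\mathbb N$, and let $\mathcal C$ be the space of continuous paths $[0,T]\to\mathbb R^d$ which start at zero. Denote by $X$ the canonical process, by $\W$ the Wiener measure and by $(\F_t)$ the augmented filtration of $X$. Let $H:=L^2([0,T];\mathbb R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and put $Ih:=\int_0^\cdot h_t\,dt$. For a process $\xi$ we write $\|\xi\|_2:=(\E\|\xi\|^2)^{1/2}$. Processes of conditional expectations are always taken in their progressive versions.

The market consists of a savings account with zero interest and $d$ risky assets with price $X$. The market measure is $\PP\sim\W$, and $F:=\log(d\PP/d\W)$.

\begin{asm}\label{asm}
There are a Borel version $F:\mathcal C\to\mathbb R$ and a Borel map $(t,x)\mapsto D_tF(x)\in\mathbb R^d$ such that, for every $x$, $DF(x)\in H$ is the Fr\'echet gradient of $h\mapsto F(x+Ih)$ at $h=0$. Moreover, there are $k\in L^2[0,T]$, $\lambda\in[0,1)$ and $L\geq0$ such that for all $t\in[0,T]$, $x\in\mathcal C$ and $h\in H$
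\begin{align}
|D_tF(x+Ih)-D_tF(x)|&\leq k(t)\|h\|,\label{A1}\\
\langle DF(x+Ih)-DF(x),h\rangle&\leq\lambda\|h\|^2+L\|h\|.\label{A2}
\end{align}
\end{asm}
Set $K:=(\int_0^Tk^2dt)^{1/2}$. The constants $K$ and $L$ may be arbitrarily large. In the Gaussian case, (\ref{A1}) and (\ref{A2}) are exactly the Hilbert--Schmidt condition and the spectral condition which express equivalence to $\W$.

Let $\tau:[0,T]\to[0,T]$ be nondecreasing and right-continuous, with $\tau(t)\leq t$. The investor's filtration is $\G_t:=\F_{\tau(t)}$. The delay is \emph{strict} if $\tau(t)\leq(t-\epsilon)^+$ for all $t$ and some $\epsilon>0$. A strategy is an $\mathbb R^d$-valued $(\G_t)$-progressive process $\gamma$ with $\|\gamma\|<\infty$ a.s. Since we allow $\tau(t)=t$, doubling strategies must be excluded. Let $\mathcal A$ be the set of strategies with $\E_\W[e^{q\|\gamma\|^2}]<\infty$ for some $q>0$. The problem is to
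\begin{equation}\label{prob}
\mbox{maximize}\quad \E_\PP\left[-\exp\left(-\int_0^T\gamma_t\,dX_t\right)\right]\quad\mbox{over}\quad\gamma\in\mathcal A.
\end{equation}
For a risk aversion $\alpha\neq1$ one divides the optimizer by $\alpha$.

For a square integrable process $\xi$ on Wiener space, not necessarily adapted, define
$$(\Pi\xi)_t:=\E_\W[\xi_t\mid\F_t]-\E_\W[\xi_t\mid\G_t].$$
Let $\K$ be the range of $\Pi$ and put
$$J(\eta):=\E_\W\left[F(X+I\eta)-\tfrac12\|\eta\|^2\right],\quad\eta\in\K.$$
The following is our main result.

\begin{thm}\label{thm1}
Let Assumption \ref{asm} hold.

(i) There is a unique process $\beta$ with $\|\beta\|_2<\infty$ such that, $dt\otimes\W$-a.e.,
\begin{equation}\label{eq}
\beta_t=\E_\W[D_tF(X+I\beta)\mid\F_t]-\E_\W[D_tF(X+I\beta)\mid\G_t].
\end{equation}
Under $\W$, the process $Y:=X+I\beta$ generates the filtration $(\F_t)$, and its law $\hat\Q$ is equivalent to $\W$.

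(ii) Problem (\ref{prob}) has a unique maximizer, namely
\begin{equation}\label{opt}
\hat\gamma_t=\E_{\hat\Q}[D_tF\mid\G_t],\quad\mbox{that is,}\quad \hat\gamma_t\circ Y=\E_\W[D_tF(Y)\mid\G_t].
\end{equation}
Its value is $-e^{v}$, where
\begin{equation}\label{val}
v=J(\beta)=\max_{\eta\in\K}J(\eta).
\end{equation}
If the delay is strict, then $\hat\gamma$ is the unique maximizer among all strategies, with no admissibility condition.

(iii) Let $\theta:=1/(1+K)$, $\beta^0:=0$ and
\begin{equation}\label{iter}
\beta^{n+1}:=(1-\theta)\beta^n+\theta\,\Pi DF(X+I\beta^n).
\end{equation}
Put $\varrho:=\|\Pi DF\|_2$. There is $\Lambda>1$, depending only on $d,K,\lambda,L$, such that
\begin{equation}\label{rate}
\|\beta^n-\beta\|_2\leq\Lambda\left(1-\frac1\Lambda\right)^n\varrho
\quad\mbox{and}\quad
\frac{\varrho^2}{\Lambda}\leq v-\E_\W[F]\leq\Lambda\varrho^2 .
\end{equation}
\end{thm}

Without delay, $\beta=0$, $v=\E_\W[F]$, and (\ref{opt}) is the Clark--Ocone formula. Thus $v-\E_\W[F]$ is the loss of certainty equivalent caused by the delay. By (\ref{rate}) it is comparable, uniformly in $\tau$, to the mean square error in predicting the full-information strategy under $\W$.

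\begin{rem}\label{rem1}
The functional $J$ need not be concave. Let $T=d=1$, $\tau(t)=(t-\delta)^+$ with $\delta\in(0,1]$, and $F=\log\cosh(\mu X_1)-\mu^2/2$. This is a hidden drift equal to $\pm\mu$. Take $\eta=\operatorname{sign}(X_{1-\delta/2}-X_{1-\delta})\one_{(1-\delta/2,1]}\in\K$. The second derivative of $\varepsilon\mapsto J(\varepsilon\eta)$ at zero is
$$\tfrac14\delta^2\mu^2\,\E_\W[\cosh^{-2}(\mu X_1)]-\tfrac12\delta,$$
which is positive for large $\mu$. Nevertheless, by Theorem \ref{thm1}, $J$ has exactly one critical point.
\end{rem}

\begin{rem}
The theorem fails for $\lambda=1$. Let $T=d=1$, $\tau\equiv0$ and $F=\frac12X_1^2-\log(1+X_1^2)+\mathrm{const}$. Then (\ref{A1}) holds, and (\ref{A2}) holds with $\lambda=1$. Under $\PP$, $X_1$ is Cauchy and independent of the Brownian bridge $X_t-tX_1$. Strategies are deterministic and have finite utility only if $\int_0^1\gamma_tdt=0$, so the value is $-1$. For $\eta\in\K$, the law $\Q$ of $X+I\eta$ has second moments, so $\Q\neq\PP$. Fact (b) of Section \ref{sec:2} then gives $J(\eta)\leq-\E_\Q[\log(d\Q/d\PP)]<0$. Hence no $\eta\in\K$ yields the value.
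\end{rem}

Formula (\ref{val}) is a delayed analogue of the formula of Bou\'e and Dupuis \cite{BoD}. Without its last term, (\ref{eq}) is the Euler--Lagrange equation of their problem; see for instance \cite{BG}. Our backward induction over short intervals follows the usual scheme for forward--backward equations \cite{De,HRT}, which requires an a priori estimate. The main new step is this estimate, Lemma \ref{lem:key}, which we derive from an entropy identity. The passage from an error bound to a geometric rate is Polyak's argument \cite{P}. For linear convergence of gradient methods in other control problems, see \cite{RSZ}.

\subsection{Computational Examples}

Two comments help in checking Assumption \ref{asm}. First, it is enough to have (\ref{A1}) for a.e.\ $t$, for each $x$ and $h$. Indeed, take coordinatewise upper limits of the dyadic averages of $DF(x)$. Set them to zero where they are infinite, and at those $t$ where the averages of $k$ do not converge to $k(t)$. This gives a Borel version satisfying (\ref{A1}) with $\sqrt d\,k$.

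Second, it is enough to define $F$ on a Borel set of full measure which is invariant under the shifts $Ih$, and to put $F=0$ elsewhere. We define Wiener integrals $\xi(e,x)=\int_0^Te\,dx$ by expanding $e$ in the Haar basis. The set of convergence is then invariant, and $\xi(e,x+Ih)=\xi(e,x)+\langle e,h\rangle$.

\medskip\noindent\textbf{Gaussian markets.}
Let $d=1$ and let $\PP\sim\W$ be Gaussian. By \cite{S:66},
$$F=c+\int_0^Ta(t)\,dX_t+\int_0^T\!\!\int_0^tf(t,s)\,dX_sdX_t,$$
where $a\in H$ and $f$ is a symmetric square integrable kernel with eigenvalues $\lambda_i<1$. If $e_i$ are the eigenfunctions and $\xi_i=\xi(e_i,\cdot)$, the double integral equals $\frac12\sum\lambda_i(\xi_i^2-1)$. The set where this series and $\sum\lambda_i^2\xi_i^2$ converge is invariant and has full measure. We get $D_tF=a(t)+\int_0^Tf(t,s)dX_s$. Assumption \ref{asm} holds with $k(t)=\|f(t,\cdot)\|$, $\lambda=\sup_i\lambda_i^+$ and $L=0$.

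The solution in \cite{D:25} uses Volterra kernels $\kappa$ and $g$, supported in $\{s\leq\tau(t)\}$ and $\{\tau(t)<s\leq t\}$ respectively, such that
$$f(t,s)-\kappa(t,s)+g(t,s)=\int_s^T(f(t,u)-\kappa(t,u))g(u,s)du,\quad s\leq t.$$
For $\beta_t=-\int_0^tg(t,s)dX_s$ we have
$$D_tF(Y)=a(t)+\int_0^T\left(f(t,s)-\int_s^Tf(t,u)g(u,s)du\right)dX_s.$$
So the kernel equation on $\{\tau(t)<s\leq t\}$ says that $\beta$ solves (\ref{eq}). On $\{s\leq\tau(t)\}$ it turns (\ref{opt}) into $\hat\gamma_t=a(t)+\int_0^t\kappa(t,s)dX_s$. This recovers the strategy of \cite{D:25}. Since $J$ is quadratic, the value is given by
$$v=J(0)+\tfrac12\E_\W\langle DF,\beta\rangle=c-\tfrac12\int_0^T\!\!\int_0^tf(t,s)g(t,s)\,dsdt,$$
a form which appears in \cite{D:26a} for the Ornstein--Uhlenbeck model.

\medskip\noindent\textbf{Hidden drift.}
Let $\PP$ be the law of $W+I\mu$, where $W$ is a Brownian motion and $\mu$ is any independent measurable process with $|\mu_t|\leq\bar\mu$. For instance, $\mu$ may be a regime switching drift. If $\pi$ is the law of $\mu$ on $H$, then
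$$F(x)=\log\int\exp\left(\xi(\mu,x)-\tfrac12\|\mu\|^2\right)\pi(d\mu),$$
and $D_tF(x)$ is the posterior mean of $\mu_t$ given the whole path $x$. Its derivative in the direction $Ih$ is the posterior covariance of $\mu_t$ and $\langle\mu,h\rangle$. Hence Assumption \ref{asm} holds with a constant $k$, $\lambda=0$ and $L=2\bar\mu\sqrt T$. The optimal position is the $\hat\Q$-prediction of this posterior mean from the delayed data.

\medskip\noindent\textbf{Diffusions.}
Let $d=1$ and $dX_t=\mu(X_t)dt+dW_t$ under $\PP$, where $\mu\in C^3$ is bounded together with its first three derivatives. Put $\Psi(y):=\int_0^y\mu$ and $U:=\frac12(\mu^2+\mu')$. By It\^o's formula,
$$F=\Psi(X_T)-\int_0^TU(X_t)dt,\qquad D_tF=\mu(X_T)-\int_t^TU'(X_s)ds,$$
so Assumption \ref{asm} holds. Let $\tau(t)=(t-\delta)^+$ and
$$\Gamma_t:=\E_\W\left[\mu'(X_T)-\int_t^TU''(X_s)ds\,\Big|\,\F_t\right].$$
We claim that, as $\delta\downarrow0$,
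\begin{equation}\label{small}
v-\E_\W[F]=\frac\delta2\,\E_\W\int_0^T\Gamma_t^2\,dt+O(\delta^{3/2}).
\end{equation}
If $\eta\in\K$, then $\E_\W[\eta_s\eta_t]=0$ for a.e.\ $(s,t)$ with $|t-s|>\delta$, and so $\E_\W|I\eta(t)|^2\leq2\delta\|\eta\|_2^2$. By Taylor's formula,
$$J(\eta)-J(0)=\E_\W\langle\Pi DF,\eta\rangle-\tfrac12(1+O(\delta))\|\eta\|_2^2$$
uniformly in $\eta\in\K$. Thus (\ref{val}) gives $v-\E_\W[F]=\frac12\varrho^2(1+O(\delta))$. By the Clark--Ocone formula, $(\Pi DF)_t=\int_{(t-\delta)^+}^t\Gamma_sdX_s+O(\delta)$ with a uniform error. The It\^o isometry now yields (\ref{small}).

\section{Proof of Theorem \ref{thm1}}\label{sec:2}

We need the problem started at any time $s\in[0,T]$. Let $\W^s$ be the law of $X-X_{\cdot\wedge s}$ under $\W$. An \emph{$s$-basis} is a filtered probability space satisfying the usual conditions, with a process $B$ which vanishes on $[0,s]$ and is a Brownian motion on $[s,T]$ for that filtration. We denote the filtration again by $(\F_t)$. On an $s$-basis put
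$$(\Pi^s\xi)_t:=\E[\xi_t\mid\F_{t\vee s}]-\E[\xi_t\mid\F_{\tau(t)\vee s}].$$
This is the orthogonal projection of $L^2(\Omega;H)$ onto the space $\K^s$ of square integrable progressive processes $\eta$ with $\E[\eta_t\mid\F_{\tau(t)\vee s}]=0$ for a.e.\ $t$. Such processes vanish on $[0,s]$.

We call a Borel function $\phi$ on $\mathcal C$ \emph{$\ell$-Lipschitz} if $|\phi(x+Ih)-\phi(x)|\leq\ell\|h\|$ for all $x,h$. Relative entropy is denoted by $\Ent(\cdot|\cdot)$. We use the following standard facts.

\medskip
(a) \cite[Chapters 4--5]{Bo} An $\ell$-Lipschitz function belongs to $L^2(\W^s)$ and has variance at most $\ell^2$. If $A$ is compact and $\W^s(A)\geq\frac12$, then
$$\W^s(A+\{Ih:\|h\|\leq r\})\geq1-e^{-r^2/2}.$$

(b) \cite{Fo,Le} If $\eta$ is progressive on an $s$-basis and vanishes on $[0,s]$, the law $\Q$ of $B+I\eta$ satisfies $\Ent(\Q|\W^s)\leq\frac12\|\eta\|_2^2$. Conversely, if $\Ent(\Q|\W^s)<\infty$, then $X=B+Ib$ on the canonical space under $\Q$, where $B$ is a Brownian motion on $[s,T]$, $b$ is progressive and $\Ent(\Q|\W^s)=\frac12\|b\|_2^2$. We call $b$ the \emph{drift} of $\Q$.

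(c) If $\E_\W[e^\xi]<\infty$ and $\Ent(\Q|\W)<\infty$, then $\E_\Q[\xi^+]<\infty$. If $\xi\in L^1(\W)$ and $\E_\Q[\xi]\leq C+\Ent(\Q|\W)$ for all $\Q\sim\W$ of finite entropy, then $\E_\W[e^\xi]\leq e^C$. To see the latter, take $d\Q/d\W$ proportional to $e^{\xi\wedge n}$.

(d) \cite[Theorem 2.2]{Cs} If $\Q$ minimizes $\Ent(\cdot|\PP)$ over a convex set, with a finite minimum, then $\Ent(\Q'|\PP)\geq\Ent(\Q'|\Q)+\Ent(\Q|\PP)$ for all $\Q'$ in that set.

\medskip
Integrating (\ref{A1}) and (\ref{A2}) along segments gives
\begin{align}
|F(x+Ih)-F(x)-\langle DF(x),h\rangle|&\leq\tfrac K2\|h\|^2,\label{T1}\\
F(x+Ih)-F(x)-\langle DF(x),h\rangle&\leq\tfrac\lambda2\|h\|^2+L\|h\|.\label{T2}
\end{align}

\begin{lem}\label{lem:int}
For all $s$ and $x$ there is $q>0$ with $\E_{\W^s}[e^{q|F(x+X)|}]<\infty$. Moreover, $\|DF(x+X)\|\in L^2(\W^s)$ and
\begin{equation}\label{var}
\E_{\W^s}\big\|DF(x+X)-\E_{\W^s}[DF(x+X)]\big\|^2\leq dK^2.
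\end{equation}
\end{lem}
\textbf{Proof:}
Choose $n$ and a compact set $A$ with $\W^s(A)\geq\frac12$ on which $|F(x+\cdot)|$ and $\|DF(x+\cdot)\|$ are at most $n$. By (a) and (\ref{T1}), $|F(x+X)|\leq n+nr+\frac K2r^2$ with probability at least $1-e^{-r^2/2}$. This gives the first claim. The second holds because $\|DF\|$ is $K$-Lipschitz.

For an interval $\Delta$, each coordinate of $|\Delta|^{-1/2}\int_\Delta D_tF\,dt$ is Lipschitz with constant $\|k\one_\Delta\|$. Sum the variance bounds from (a) over the coordinates and over a dyadic partition. Refining the partition gives (\ref{var}).
\qed

\medskip
For $\Q$ with $\Ent(\Q|\W)<\infty$, write $X=B+Ib$ as in (b). By Lemma \ref{lem:int} and (\ref{A1}), (\ref{T1}), we have $F\in L^1(\Q)$ and $\|DF\|\in L^2(\Q)$. So we may define $\Phi(\Q):=\E_\Q[F]-\Ent(\Q|\W)$. The next two lemmas do not use the normalization $\E_\W[e^F]=1$.

\begin{lem}\label{lem:dual}
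There is $\Q\sim\W$ with $\Ent(\Q|\W)<\infty$ which has the following properties. Let $b$ be its drift, $v:=\Phi(\Q)$ and $\gamma_t:=\E_\Q[D_tF\mid\G_t]$. Then
\begin{align}
&\E\left[F(B+I\eta)-\tfrac12\|\eta\|^2\right]\leq v\quad\mbox{on every $0$-basis, for all }\eta\in\K^0,\label{upper}\\
&b_t=\E_\Q[D_tF\mid\F_t]-\gamma_t,\label{weak}\\
&\log\frac{d\Q}{d\W}=F-\int_0^T\gamma_t\,dX_t-v.\label{gibbs}
\end{align}
\end{lem}
\textbf{Proof:} We divide the proof into three steps.

\textbf{Step I: the dual optimizer.}
By (b), (\ref{T2}) and Young's inequality, there is $C$ such that
\begin{equation}\label{coer}
\E_{\Q'}[F]\leq C+\tfrac{1+\lambda}2\Ent(\Q'|\W)
\end{equation}
for every $\Q'$ of finite entropy. By (c), $\E_\W[e^F]<\infty$. After adding a constant to $F$ we may assume that $d\PP=e^Fd\W$ is a probability measure, so that $\Phi=-\Ent(\cdot|\PP)$.

Let $\mathcal M$ be the set of all $\Q'$ with $\Ent(\Q'|\W)<\infty$ and $\E_{\Q'}[X_u-X_t\mid\G_t]=0$ for all $t\leq u$. It is convex and contains $\W$. Take a maximizing sequence for $\Phi$ in $\mathcal M$. By (\ref{coer}) its entropies relative to $\W$ are bounded, so its densities are uniformly integrable. Hence convex combinations of its tails converge in total variation to some $\Q$. By (b), the second moments of $X_t$ stay bounded, so the constraints pass to the limit. Entropy is convex and lower semicontinuous, so $\Q\in\mathcal M$ and $\Q$ maximizes $\Phi$. Since $\Ent(\W|\PP)=-\E_\W[F]<\infty$, (d) gives $\W\ll\Q$.

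\textbf{Step II: proof of (\ref{upper}) and (\ref{weak}).}
If $\eta\in\K^0$ on some $0$-basis, then the law of $B+I\eta$ is in $\mathcal M$. Indeed, its entropy is finite by (b), and $\E[\eta_u\mid\F_{\tau(t)}]=0$ for a.e.\ $u\geq t$. The entropy bound in (b) now gives (\ref{upper}).

Consider the basis $(\mathcal C,(\F_t),\Q)$ with $B=X-Ib$. As $\Q\in\mathcal M$, the drift $b$ is orthogonal to all simple $(\G_t)$-predictable processes, and so $b\in\K^0$. By (b), equality holds in (\ref{upper}) for $\eta=b$. Differentiating in the directions of $\K^0$ gives $b=\Pi^0DF(X)$, which is (\ref{weak}).

\textbf{Step III: proof of (\ref{gibbs}).}
We perturb $\Q$ freely and then restore the constraint by a small shift of the path. Let $|\phi|\leq1$, $\E_\Q[\phi]=0$, $|\varepsilon|\leq\frac12$ and $d\Q_\varepsilon:=(1+\varepsilon\phi)d\Q$. Put $\phi_t:=\E_\Q[\phi\mid\F_t]$, and let $\psi$ be the density of the covariation of this martingale with $B$. Then $\E_\Q\|\psi\|^2<\infty$. By Girsanov's theorem, the drift of $\Q_\varepsilon$ is $b^\varepsilon_t=b_t+\varepsilon\psi_t/(1+\varepsilon\phi_t)$. Bayes' rule and $\E_\Q[b_t\mid\G_t]=0$ give
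$$\eta^\varepsilon_t:=\E_{\Q_\varepsilon}[b^\varepsilon_t\mid\G_t]=\frac{\varepsilon\zeta_t}{1+\varepsilon\phi_{\tau(t)}},\qquad\zeta_t:=\E_\Q[\phi_tb_t+\psi_t\mid\G_t].$$
Under $\Q_\varepsilon$, the process $b^\varepsilon-\eta^\varepsilon$ is the projection of $b^\varepsilon$ on $\K^0$, so its norm is at most that of $b^\varepsilon$. Apply (\ref{upper}) to it and then use (\ref{T1}):
\begin{align*}
v&\geq\E_{\Q_\varepsilon}[F(X-I\eta^\varepsilon)]-\Ent(\Q_\varepsilon|\W)\\
&=v+\varepsilon\,\E_\Q\left[\phi\left(F-\log\frac{d\Q}{d\W}\right)-\langle DF,\zeta\rangle\right]+O(\varepsilon^2).
\end{align*}
Hence the coefficient of $\varepsilon$ vanishes. On the other hand,
$$\E_\Q\langle DF,\zeta\rangle=\E_\Q\int_0^T\gamma_t\cdot(\phi_tb_t+\psi_t)\,dt=\E_\Q\left[\phi\int_0^T\gamma_t\,dX_t\right].$$
Since $\phi$ is arbitrary, $F-\log(d\Q/d\W)-\int_0^T\gamma_tdX_t$ is constant. The integral has $\Q$-mean $\E_\Q\langle\gamma,b\rangle=0$, so the constant is $v$.
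\qed

\begin{lem}\label{lem:adm}
The strategy $\gamma$ of Lemma \ref{lem:dual} belongs to $\mathcal A$. If $\Q'\sim\W$ has finite entropy and drift $b'$, then
\begin{equation}\label{ident}
\Ent(\Q'|\Q)=v-\Phi(\Q')+\E_{\Q'}\langle\gamma,b'\rangle.
\end{equation}
\end{lem}
\textbf{Proof:}
Fix $u$ and put $\tilde b:=b\one_{(\tau(u),T]}$ and $N_u:=\E_\Q[\|\tilde b\|^2\mid\G_u]^{1/2}$. Given $\G_u$, the path $X-I\tilde b$ has under $\Q$ the law which $X$ has under $\W$. By (\ref{weak}),
$$N_u^2=\E_\Q[\langle DF(X)-\gamma,\tilde b\rangle\mid\G_u].$$
For $t\geq u$ we have $\E_\Q[\gamma_t\cdot b_t\mid\G_u]=0$, while for $t\leq u$ the variable $\gamma_t$ is $\G_u$-measurable. Thus (\ref{A2}), applied at $X-I\tilde b$ with $h=\tilde b$, gives
$$(1-\lambda)N_u\leq L+\E_\W[\|DF\|^2\mid\G_u]^{1/2}+\|\gamma\one_{[0,u]}\|.$$
By (\ref{A1}), $|\gamma_u|\leq\E_\W[|D_uF|\mid\G_u]+k(u)N_u$ for a.e.\ $u$. Put
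$$\xi_u:=|D_uF|^2+k(u)^2(1+\|DF\|^2).$$
With a constant $C$ which may change from line to line, we obtain
$$|\gamma_u|^2\leq C\,\E_\W[\xi_u\mid\G_u]+Ck(u)^2\int_0^u|\gamma_t|^2dt.$$
Gronwall's lemma yields $\|\gamma\|^2\leq C\int_0^T\E_\W[\xi_u\mid\G_u]\,du$.

Now write $X=B'+Ib'$ under $\Q'$. By (\ref{A1}),
\begin{align*}
\E_{\Q'}\big[\E_\W[\xi_u\mid\G_u]\big]&=\E_{\Q'}\big[\xi_u\big(B'+I(b'\one_{[0,\tau(u)]})\big)\big]\\
&\leq2\E_\W[\xi_u]+Ck(u)^2\Ent(\Q'|\W).
\end{align*}
Hence $\E_{\Q'}\|\gamma\|^2\leq C(1+\Ent(\Q'|\W))$, and $\gamma\in\mathcal A$ by (c). This bound also gives $\E_{\Q'}\int_0^T\gamma_tdX_t=\E_{\Q'}\langle\gamma,b'\rangle$, so (\ref{ident}) follows from (\ref{gibbs}).
\qed

\medskip
Fix $s<T$ and $x\in\mathcal C$. The functional $F(x+\cdot)$ satisfies (\ref{A1})--(\ref{A2}) on $[s,T]$ with the same constants. We apply Lemmas \ref{lem:dual} and \ref{lem:adm} to it, with reference measure $\W^s$ and delay $\tau\vee s$. Denote the resulting objects by $\Q^{s,x}$, $b^{s,x}$, $\gamma^{s,x}$ and $v_s(x)$, and put
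$$p_s(x):=\E_{\Q^{s,x}}[DF(x+X)]\in H.$$
For $s=T$, let $\Q^{T,x}$ be the point mass at zero, so that $p_T=DF$. Set
$$N:=\frac{L+\sqrt d\,K}{1-\lambda},\qquad\nu:=\frac1{8(2+N)^2}.$$
The next lemma replaces the concavity which $J$ lacks.

\begin{lem}\label{lem:key}
Let $r<s$ and $\int_r^sk^2dt\leq\nu^2$. If $z\in H$ vanishes outside the set $\{t>r:\tau(t)\leq s\}$, then for every $x\in\mathcal C$
\begin{equation}\label{mono}
\langle p_s(x+Iz)-p_s(x),z\rangle\leq(1-\nu)\|z\|^2.
\end{equation}
\end{lem}
\textbf{Proof:}
For $s=T$ this follows from (\ref{A1}), so let $s<T$. By subdividing the segment from $x$ to $x+Iz$, we may assume that $\|z\|\leq1$.

We first bound the drift $b=b^{s,x}$. It has mean zero and equals $\Pi^sDF(x+B+Ib)$. By (\ref{A2}) and (\ref{var}),
$$\|b\|_2^2=\E\langle DF(x+B+Ib),b\rangle\leq\lambda\|b\|_2^2+(L+\sqrt d\,K)\|b\|_2.$$
Therefore
\begin{equation}\label{N}
\|b^{s,x}\|_2\leq N\quad\mbox{for all }x.
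\end{equation}

Write $z=h+m$, where $h:=z\one_{[0,s]}$. Put $x':=x+Iz$, $\Delta p:=p_s(x')-p_s(x)$ and $\Q:=\Q^{s,x}$. Let $\Q'$ be the law of $X+Im$ under $\Q^{s,x'}$, and define
$$G(w):=F(x+Ih+w)-F(x+w).$$
The translation by $Im$ preserves the filtration. So the drift of $\Q'$ has conditional mean $m_t$ given $\F_{\tau(t)\vee s}$, and by (b)
$$\Ent(\Q'|\W^s)=\Ent(\Q^{s,x'}|\W^s)+\tfrac12\|m\|^2.$$
Where $m_t\neq0$, the $\sigma$-algebra $\F_{\tau(t)\vee s}=\F_s$ is trivial under $\W^s$, and so $\gamma^{s,x}_t=p_s(x)(t)$. Thus (\ref{ident}) reads
$$\Ent(\Q'|\Q)=v_s(x)-v_s(x')+\E_{\Q'}[G]+\tfrac12\|m\|^2+\langle p_s(x),m\rangle.$$
Apply the same identity with $(x',-z)$ in place of $(x,z)$. Since entropy is nonnegative,
$$0\leq v_s(x')-v_s(x)-\E_\Q[G]+\tfrac12\|m\|^2-\langle p_s(x'),m\rangle.$$
Adding the two relations gives
\begin{equation}\label{sym}
\Ent(\Q'|\Q)\leq\|m\|^2-\langle\Delta p,m\rangle+\E_{\Q'}[G]-\E_\Q[G].
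\end{equation}

Let $\rho$ be the supremum of $\E_{\Q'}[\phi]-\E_\Q[\phi]$ over all $1$-Lipschitz $\phi$. Testing with integrals of step functions shows that $\rho\geq\|m\|$. For an upper bound, normalize $\phi$ by $\E_{\W^s}[\phi]=0$. By (a), (\ref{N}) and $\|m\|\leq1$, the norms of $\phi$ in $L^2(\Q)$ and $L^2(\Q')$ are at most $2+N$. Let $q,q'$ be the densities of $\Q,\Q'$ with respect to $\W^s$. The Cauchy--Schwarz inequality and the bound of the squared Hellinger distance by entropy give
\begin{align*}
|\E_{\Q'}[\phi]-\E_\Q[\phi]|^2&\leq\E_{\W^s}\big[\phi^2(\sqrt{q'}+\sqrt q)^2\big]\,\E_{\W^s}\big[(\sqrt{q'}-\sqrt q)^2\big]\\
&\leq4(2+N)^2\Ent(\Q'|\Q).
\end{align*}
Hence $2\nu\rho^2\leq\Ent(\Q'|\Q)<\infty$.

Since $h$ is supported in $[r,s]$, (\ref{A1}) shows that both $G$ and the function $G_1(w):=\langle DF(x+w),h\rangle$ are $\nu\|h\|$-Lipschitz. Consequently (\ref{sym}) gives
$$\|m\|^2-\langle\Delta p,m\rangle\geq2\nu\rho^2-\nu\|h\|\rho,$$
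and also
$$\langle\Delta p,h\rangle=\E_{\Q'}[G_1(X+Ih)]-\E_\Q[G_1(X)]\leq\nu\|h\|(\|h\|+\rho).$$
Combining these with $\rho\geq\|m\|$ and $\nu\leq\frac13$, we arrive at
\begin{align*}
\|z\|^2-\langle\Delta p,z\rangle&\geq2\nu\rho^2-2\nu\|h\|\rho+(1-\nu)\|h\|^2\\
&\geq\nu\rho^2+(1-2\nu)\|h\|^2\geq\nu\|z\|^2,
\end{align*}
which is (\ref{mono}).
\qed

\medskip
On an $s$-basis, an \emph{initial value} is an $\F_s$-measurable $\mathcal C$-valued random variable $M$ with $\|DF(M+B)\|_2<\infty$. Define the residual
$$R^s_M(\eta):=\eta-\Pi^sDF(M+B+I\eta),\quad\eta\in\K^s.$$
This map is Lipschitz with constant $1+K=1/\theta$. We say that $s$ is \emph{stable} with constant $C_s$ if, on every $s$-basis and for every initial value $M$,
\begin{equation}\label{stable}
\|\eta-\eta'\|_2\leq C_s\left(\|R^s_M(\eta)\|_2+\|R^s_M(\eta')\|_2\right),\quad\eta,\eta'\in\K^s.
\end{equation}

\begin{lem}\label{lem:zero}
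Let $s$ be stable. Then the iterates $\eta^0:=0$, $\eta^{n+1}:=\eta^n-\theta R^s_M(\eta^n)$ converge to the unique zero $\eta$ of $R^s_M$. They have the form $\eta^n=S^n(M,B)$, with Borel maps $S^n$ which do not depend on the basis. Moreover,
\begin{equation}\label{field}
\E[DF(M+B+I\eta)\mid\F_s]=p_s(M).
\end{equation}
\end{lem}
\textbf{Proof:}
Put $J_M(\eta):=\E[F(M+B+I\eta)-F(M+B)-\frac12\|\eta\|^2]$. By (\ref{T2}), $J_M$ is bounded above on $\K^s$. By (\ref{T1}),
\begin{equation}\label{smooth}
\big|J_M(\eta+\zeta)-J_M(\eta)+\E\langle R^s_M(\eta),\zeta\rangle\big|\leq\frac1{2\theta}\|\zeta\|_2^2,\quad\eta,\zeta\in\K^s.
\end{equation}
In particular,
\begin{equation}\label{ascent}
J_M(\eta^{n+1})-J_M(\eta^n)\geq\frac\theta2\|R^s_M(\eta^n)\|_2^2.
\end{equation}
So $R^s_M(\eta^n)\to0$. By (\ref{stable}) the iterates form a Cauchy sequence, and their limit is the only zero.

For $t\geq s$, a Borel function of $(M,B)$ is conditioned on $\F_t$ by integrating out the increments of $B$ after time $t$. By induction this defines the maps $S^n$. It also gives
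$$\E[DF(M+B+I\eta^n)\mid\F_s]=p^n(M),$$
where $p^n(x):=\E_{\W^s}[DF(x+X+IS^n(x,X))]$. Now take the canonical basis under $\Q^{s,x}$, with $M=x$. By (\ref{weak}), the zero of the residual there is $b^{s,x}$. Hence $p^n(x)\to p_s(x)$ for every $x$. Thus $p_s$ is Borel, and (\ref{field}) follows by letting $n\to\infty$.
\qed

\begin{lem}\label{lem:stable}
The time $0$ is stable, with a constant $C_0\geq1$ which depends only on $d,K,\lambda,L$.
\end{lem}
\textbf{Proof:}
The time $T$ is stable because $\K^T=\{0\}$. We can split $[0,T]$ into at most $1+K^2/\nu^2$ intervals $[r,s]$ with $\int_r^sk^2dt\leq\nu^2$. So it suffices to show, for such an interval, that stability of $s$ implies stability of $r$, with $C_r$ depending only on $C_s,K,\nu$.

Take an $r$-basis and an initial value $M$, and write $R:=R^r_M$. With $B-B_{\cdot\wedge s}$ in place of $B$, the same space is an $s$-basis, and $\K^s\subset\K^r$. For $\eta\in\K^r$ put
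$$z:=\eta-\Pi^s\eta,\qquad M_\eta:=M+B_{\cdot\wedge s}+Iz.$$
Then $z\in\K^r$, $z_t=\E[\eta_t\mid\F_s]$, and $z$ vanishes outside $\{t>r:\tau(t)\leq s\}$. Also, $M_\eta$ is an initial value at time $s$, and $R^s_{M_\eta}(\Pi^s\eta)=\Pi^sR(\eta)$.

Let $u\in\K^s$ be the zero of $R^s_{M_\eta}$ and put $\bar\eta:=z+u$. By stability of $s$,
\begin{equation}\label{tail}
\|\eta-\bar\eta\|_2\leq C_s\|R(\eta)\|_2,\qquad\|R(\bar\eta)\|_2\leq(1+C_s/\theta)\|R(\eta)\|_2.
\end{equation}
Define $z',u',\bar\eta'$ in the same way from $\eta'\in\K^r$. The difference $z'-z$ belongs to $\K^r$, is $\F_s$-measurable and is orthogonal to $\K^s$. Further, $M_{\eta'}=M_\eta+I(z'-z)$. By (\ref{field}) and Lemma \ref{lem:key},
\begin{align*}
\E\langle R(\bar\eta')-R(\bar\eta),z'-z\rangle
&=\|z'-z\|_2^2-\E\langle p_s(M_{\eta'})-p_s(M_\eta),z'-z\rangle\\
&\geq\nu\|z'-z\|_2^2.
\end{align*}
Hence
\begin{equation}\label{head}
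\|z'-z\|_2\leq\nu^{-1}\left(\|R(\bar\eta)\|_2+\|R(\bar\eta')\|_2\right).
\end{equation}
Finally, $R^s_{M_{\eta'}}(u')=0$, so $\|R^s_{M_\eta}(u')\|_2\leq K\|z'-z\|_2$. Stability of $s$ then gives $\|u'-u\|_2\leq C_sK\|z'-z\|_2$. Together with (\ref{tail}) and (\ref{head}), this proves (\ref{stable}) at time $r$, with
$$C_r=C_s+\nu^{-1}(1+C_sK)(1+C_s/\theta).$$
\qed

\medskip
We can now \textbf{complete the proof of Theorem \ref{thm1}}.

\medskip\noindent\textbf{Proof:}
Let $\Q,b,\gamma,v$ be as in Lemma \ref{lem:dual}. There are four steps.

\textbf{Step I: the equation.}
On Wiener space, take $B=X$ and $M=0$. The solutions of (\ref{eq}) are the zeros of $R:=R^0_0$. By Lemmas \ref{lem:zero} and \ref{lem:stable} there is exactly one solution $\beta$, and it is the limit of $\beta^n=S^n(0,X)$.

On $(\mathcal C,(\F_t),\Q)$, with $B=X-Ib$, the same lemmas and (\ref{weak}) give $S^n(0,B)\to b$. Hence $b=\beta(B)$, and the law of $(B,X)$ under $\Q$ equals the law of $(X,Y)$ under $\W$. In particular $\hat\Q=\Q$ and $J(\beta)=v$. With (\ref{upper}) this gives the second equality in (\ref{val}).

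Since $B$ is adapted to the filtration of $X$, on Wiener space $X$ is adapted to the augmented filtration of $Y$. The converse is clear. This proves (i). It also shows that the two formulas in (\ref{opt}) agree and that $\hat\gamma=\gamma$.

\textbf{Step II: optimality.}
By Lemma \ref{lem:adm}, $\hat\gamma\in\mathcal A$. Let $\gamma'\in\mathcal A$. By (c), $\E_\Q\|\gamma'\|^2<\infty$, and so $\E_\Q\int_0^T\gamma'_tdX_t=\E_\Q\langle\gamma',b\rangle=0$. The same holds for $\hat\gamma$. From (\ref{gibbs}) and Jensen's inequality,
$$\E_\PP\left[e^{-\int_0^T\gamma'_tdX_t}\right]=e^v\,\E_\Q\left[e^{-\int_0^T(\gamma'_t-\hat\gamma_t)dX_t}\right]\geq e^v.$$
Equality holds if and only if $\int_0^T(\gamma'_t-\hat\gamma_t)dX_t=0$ a.s. By the It\^o isometry under $\W$, this means $\gamma'=\hat\gamma$.

\textbf{Step III: strict delay.}
We show that every strategy $\gamma'$ with finite expected utility is in $\mathcal A$. Put $V_t:=\int_0^t\gamma'_udX_u$. We have $\E_\W[e^{F-V_T}]<\infty$. By Lemma \ref{lem:int} and H\"older's inequality, $\E_\W[e^{-qV_T}]<\infty$ for some $q>0$.

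Take a partition $0=t_0<\dots<t_n=T$ with mesh at most $\epsilon$, and put $A_i:=\int_{t_{i-1}}^{t_i}|\gamma'_t|^2dt$. On $(t_{i-1},t_i]$ the strategy is $\F_{t_{i-1}}$-measurable, so the increment of $V$ is conditionally Gaussian under $\W$. Therefore
\begin{equation}\label{block}
\E_\W\left[e^{-qV_{t_i}}\right]=\E_\W\left[e^{-qV_{t_{i-1}}+q^2A_i/2}\right].
\end{equation}
By backward induction, all these expectations are finite.

We now go forward. Suppose that $A_1+\dots+A_{i-1}$ has a finite exponential moment of some positive order, which is trivial for $i=1$. The standard inequality
$$\E_\W[e^{yV_{t_{i-1}}}]\leq\E_\W[e^{2y^2(A_1+\dots+A_{i-1})}]^{1/2},\quad y\in\mathbb R,$$
shows that $|V_{t_{i-1}}|$ has one too. By (\ref{block}) and H\"older's inequality, so does $A_i$, and hence so does $A_1+\dots+A_i$. Thus $\gamma'\in\mathcal A$, which completes the proof of (ii).

\textbf{Step IV: the estimates.}
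Put $\varepsilon_n:=v-J(\beta^n)\geq0$. Apply (\ref{smooth}) at $\beta$, then (\ref{stable}), then (\ref{ascent}):
\begin{equation}\label{PL}
\varepsilon_n\leq\frac1{2\theta}\|\beta^n-\beta\|_2^2\leq\frac{C_0^2}{2\theta}\|R(\beta^n)\|_2^2\leq\frac{C_0^2}{\theta^2}(\varepsilon_n-\varepsilon_{n+1}).
\end{equation}
Since $\|R(0)\|_2=\varrho$ and $\varepsilon_0=v-\E_\W[F]$, the case $n=0$ of (\ref{PL}) gives
$$\frac\theta2\varrho^2\leq v-\E_\W[F]\leq\frac{C_0^2}{2\theta}\varrho^2.$$
From (\ref{PL}) we also get $\varepsilon_n\leq(1-\theta^2/C_0^2)^n\varepsilon_0$ and $\|\beta^n-\beta\|_2^2\leq2C_0^2\varepsilon_n/\theta$. Hence (\ref{rate}) holds with $\Lambda:=2C_0^2/\theta^2$.
\qed

\end{document}
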